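# Optimal Bayesian combination of a growing number of composite scores for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior distribution conditional on several composite scores is known to attain the largest Godambe information available to their linear combinations. The existing theorem has two restrictions. The number of scores is fixed, and their joint density must satisfy an Edgeworth-type approximation that is hard to check for dependent data. This work removes both restrictions for weakly dependent models. First, a Bernstein–von Mises theorem with the optimal Godambe information is proved for summaries of growing dimension, without approximating their distribution by a normal one. Second, for geometrically mixing state-space models with $n$ observations, noisy approximate Bayesian computation (ABC) is shown to combine pairwise scores optimally at up to $n^{1/2}$ lags, apart from logarithmic factors, however strongly the scores are correlated. For a fixed number of lags, the same is proved for the exact summary-based posterior under elementary smoothness assumptions. Third, for independent replicates, the exact summary-based posterior optimally combines $o(n)$ bounded estimating functions with a sufficiently smooth joint law. It can fail to do so for $cn$ of them, for every $c>0$.

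Keywords: Approximate Bayesian computation; Bernstein–von Mises theorem; Composite scores; Godambe information; Growing dimension; Stein's method.

## 1 Introduction

A composite likelihood replaces an intractable likelihood by a weighted product of low-dimensional marginal or conditional likelihoods (Lindsay, 1988). Its efficiency depends on which components are included and how they are weighted. The number of natural components usually grows with the data. A time series of length $n$ offers pairwise scores at $n-1$ lags, and a $q$-variate observation offers $q(q-1)/2$ pairwise likelihoods.

The best weights are given by the theory of estimating functions. Stack the component scores into an unbiased estimating function $h(Y;\beta)\in\mathbb R^d$ for a parameter in $\mathbb R^p$ with true value $\theta_0$. The largest Godambe information of a linear combination $Wh$, $W\in\mathbb R^{p\times d}$, is
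$$
E(\nabla_\beta h)^T\,\mathrm{Var}(h)^{-1}E(\nabla_\beta h),\tag{1}
$$
evaluated at $\theta_0$ (Heyde, 1997; Lindsay, Yi and Sun, 2011). The optimal $W$ involves the inverse of a large and often ill-conditioned matrix. Huang and Ferrari (2017) address this difficulty for point estimation by using sparse weights.

A Bayesian alternative is to use composite scores as summary statistics in ABC (Ruli, Sartori and Ventura, 2016). Li, White and Prangle (2024, Theorem 2.1) show that the posterior given the stacked vector $h(Y;\theta_0)$ has the inverse of (1) as its asymptotic variance, so no weights need to be computed. They assume that $d$ is fixed and that $h$ obeys a central limit theorem with a common rate and a nonsingular covariance. They also assume Conditions 4 and 5 of Li and Fearnhead (2018). These require the density of the standardised summary to approach the normal density at a polynomial rate, uniformly near $\theta_0$, with tails of exponential type. These two conditions are not verified there for state-space models, and the theorem does not cover a growing number of lags or of unbatched scores.

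Other results on the limiting shape of summary-based posteriors also keep $d$ fixed. They include Clarke and Ghosh (1995) for the posterior given a mean, Frazier et al. (2018) for ABC, and Lawless et al. (2023) for summaries with different convergence rates. Nguyen (2026) studies minimax rates for ABC in nonparametric problems. In growing dimension a normal approximation to the summary can be false (Remark 3), so a different argument is needed.

This paper makes three contributions. First, Section 2.2 proves optimal combination, in total variation, for locally dependent summaries of growing dimension. Second, Section 2.3 applies this to state-space models, with a polynomially growing number of lags for noisy ABC and a fixed number for the exact posterior. Third, Section 3 shows that for independent replicates the exact posterior remains optimal when $d=o(n)$, and that this order cannot be improved. Proofs are in the Supplement.

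## 2 Combining many estimating functions

### 2.1 Notations

Limits are taken as $n\to\infty$ with $p$ and the prior fixed. The model and $d$ may depend on $n$. Expectations are under $\theta_0$ unless indicated. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the $L^2$ norm, and $A^+$ for the Moore–Penrose inverse. Inequalities between matrices are in the positive semidefinite order. Constants $c,C>0$ do not depend on $n$.

The *complete data* consist of $Y$ and any latent variables we choose to include. Their laws $P_\theta$ have jointly measurable densities. Write $h=h(Y;\theta_0)$, which is centred and has finite variance. Components of $h$ are sums rather than averages. We study the posterior $\Pi(\cdot\mid T)$ given
$$
T=h+\sigma Z,\qquad \sigma=\sigma_n\ge0,
$$
where $Z\sim N(0,I_d)$ is independent of the data. For $\sigma=0$ this is the exact summary-based posterior of Li, White and Prangle (2024). For $\sigma>0$ it is the noisy ABC posterior with a Gaussian kernel, in which kernel noise is also added to the observed summary (Fearnhead and Prangle, 2012; Wilkinson, 2013). The bandwidth for the averaged summary $h/n$ is $\sigma/n$.

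A random vector $X$ has *location score* $\varrho$, a square-integrable function of $X$, if $E\nabla f(X)=E\{f(X)\varrho\}$ for all bounded smooth $f$ with bounded derivatives. Put $\mathcal J(X)=E\varrho\varrho^T$. We use three standard facts (Stam, 1959): $E\varrho=0$; $\mathrm{Var}(X)\ge\mathcal J(X)^{-1}$; and a sum of $k$ independent copies of $X$ has $\mathcal J\le\mathcal J(X)/k$.

Let $\xi=(\xi_1,\dots,\xi_N)$ have independent components, and let $\xi'$ be an independent copy. For a function $f$ of $\xi$, let $\delta_if$ be $f(\xi)$ minus its value when $\xi_i$ is replaced by $\xi_i'$. Call $f$ *$m$-local* if there are index sets $\mathcal N_i\ni i$ such that $\delta_if$ depends only on $(\xi_k)_{k\in\mathcal N_i}$ and $\xi_i'$, and each $\mathcal N_i$ meets at most $m$ of $\mathcal N_1,\dots,\mathcal N_N$. A sum of independent terms is $1$-local. A sum of functions of $k$ consecutive inputs is $4k$-local.

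### 2.2 Posterior distribution in growing dimension

The first three conditions are of a standard kind.

**(C1)** The point $\theta_0$ is interior to the parameter space, and the prior density $\pi$ is continuous and positive at $\theta_0$.

**(C2)** There are $a_n\to\infty$ and centred functions $\Delta_n$ of the complete data such that $\mathrm{Var}(\Delta_n)\to I_0$, $\Delta_n\Rightarrow N(0,I_0)$ and, for each $t\in\mathbb R^p$,
$$
\log\frac{dP_{\theta_0+t/a_n}}{dP_{\theta_0}}=t^T\Delta_n-\tfrac12t^TI_0t+o_p(1).
$$

**(C3)** There are a statistic $g_n(T)$, a function $\mu$ and a number $\kappa>p$ such that, for all $\theta$,
$$
\|\mu(\theta)-\mu(\theta_0)\|\ge c\min(\|\theta-\theta_0\|,1),\qquad E_\theta\|a_n\{g_n(T)-\mu(\theta)\}\|^\kappa\le C_0(\theta),
$$
where $C_0$ is bounded near $\theta_0$ and integrable under the prior.

Condition (C2) concerns the complete-data likelihood, which is usually explicit. In (C3), $g_n(T)$ is typically a fixed set of coordinates of $T/n$, as in the deviation and identification conditions of Frazier et al. (2018).

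For a random vector $X$, let
$$
G[X]=\mathrm{Cov}(\Delta_n,X)\,\mathrm{Var}(X)^+\,\mathrm{Cov}(X,\Delta_n).
$$
Suppose $a_n\Delta_n$ is the score and $E_\theta h(Y;\theta)=0$ can be differentiated under the integral. Then $\mathrm{Cov}(h,a_n\Delta_n)=-E\nabla_\beta h$, so $a_n^2G[h]$ is the optimal information (1). Define
$$
G_n=G[T],\qquad \Lambda_n=\mathrm{Cov}(\Delta_n,T)\,\mathrm{Var}(T)^+\,T .
$$
Thus $\Lambda_n$ is the optimal linear combination of the summaries.

The next two conditions replace the normal approximation of the summary. They involve only the law under $\theta_0$, and the quantities $N,m,b,b',J,s$ in them may depend on $n$.

**(C4)** On a probability space carrying $T$, $\Delta_n$ and independent variables $\xi_1,\dots,\xi_N$, we have $T=S+U$, with $U$ independent of $(S,\xi)$. There are a centred $m$-local function $(S',\Delta')$ of $\xi$ and numbers $b,b'>0$ such that, for all $i$,
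$$
\|\delta_iS'\|\le b,\qquad\|\delta_i\Delta'\|\le b',\qquad\|S-S'\|_2\le b,\qquad\|\Delta_n-\Delta'\|_2\to0 .
$$

**(C5)** The vector $U$ is a sum of $J\ge2\log_2(N+2)+2$ independent centred vectors, each with $\mathcal J\le Js^{-2}I_d$. With $\omega=m\log\{2+\|\mathrm{Var}(S)\|/s^2\}$,
$$
\omega\,(b^2/s^2+b'^2)\to0,\qquad G[S]-G[T]\to0 .
$$

In words, $U$ smooths the summary on a scale $s$ larger than the effect of one input, while costing no Godambe information. For noisy ABC, take $S=h$, $U=\sigma Z$ and $s=\sigma$. For the exact posterior, $U$ is the contribution of a small fraction of the data. In both cases $G_n=G[h]+o(1)$.

**Theorem 2.1.** *Assume (C1)–(C5), and that the eigenvalues of $G_n$ are bounded away from zero. Then*
$$
\sup_{A}\Big|\Pi\{a_n(\theta-\theta_0)\in A\mid T\}-N(G_n^{-1}\Lambda_n,\,G_n^{-1})(A)\Big|\to0\tag{2}
$$
*in probability, where $A$ ranges over Borel sets. Moreover, $G_n^{-1/2}\Lambda_n\Rightarrow N(0,I_p)$.*

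So the posterior is centred at the optimally weighted estimator, has the optimal variance, and is calibrated. The dimension $d$ does not appear explicitly in the conditions.

The proof shows that the residual score $\Delta_n-\Lambda_n$, which is uncorrelated with $T$, is asymptotically normal and independent of $T$. Conditional central limit theorems in fixed dimension are given by Holst (1981) and Dey and Terlov (2021). Our main tool, Lemma 2, is an approximate Gaussian integration by parts formula whose error is free of the dimension. It starts from a resampling identity of the kind used by Chatterjee (2008), and uses Hilbert–Schmidt bounds on high derivatives, as does Bonis (2020). The additional step is to apply the formula recursively to the derivatives of the test function, which controls its own error terms. The passage to the likelihood of $T$ uses conditional expectations of likelihood ratios, as in Le Cam and Yang (1988).

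### 2.3 Application to the state-space model

Let $(X_t)$ be a latent Markov chain. Given the chain, let the $Y_t$ be independent with densities $f(\cdot\mid X_t;\theta)$. Both take values in Polish spaces. Put $V_t=(X_t,Y_t)$. For $k\ge1$ let $h_k(Y_t,Y_{t+k})\in\mathbb R^p$ be centred, for example the lag-$k$ pairwise score at $\theta_0$. The summary $h$ stacks
$$
\sum_{t=1}^{n-k}h_k(Y_t,Y_{t+k}),\qquad k=1,\dots,K .
$$
The model and the functions $h_k$ do not depend on $n$. Assume the following under $\theta_0$.

**(S1)** The chain $(X_t)$ is stationary, and its $\beta$-mixing coefficient at lag $j$ is at most $C\gamma^j$ for some $\gamma\in(0,1)$.

**(S2)** Condition (C2) holds for $V_{1:n}$ with $a_n=n^{1/2}$ and $\Delta_n=n^{-1/2}\sum_{t<n}\ell(V_t,V_{t+1})$.

**(S3)** For some $\nu>0$, each of the variables $\|\ell(V_0,V_1)\|$ and $\|h_k(Y_0,Y_k)\|$, $k\ge1$, exceeds $x$ with probability at most $C\exp(-cx^\nu)$.

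For fixed $K$, let
$$
A_K=\lim n^{-1}\mathrm{Var}(h),\qquad c_K=\lim n^{-1/2}\mathrm{Cov}(h,\Delta_n),\qquad G^{(K)}=c_K^TA_K^+c_K .
$$
The matrix $G^{(K)}$ is the optimal Godambe information per observation for $K$ lags. It increases with $K$ and is at most $I_0$.

**Theorem 2.2.** *Let $K=K_n$ be nondecreasing, and suppose $G_*=\lim G^{(K_n)}$ is positive definite. Assume (C1), (C3) and (S1)–(S3). Then $G_n\to G_*$, and the conclusions of Theorem 2.1 hold, in each of the following cases.*

*(a) $K_n(\log n)^{3/2+1/\nu}=o(\sigma_n)$ and $\sigma_n=o(n^{1/2})$.*

*(b) $\sigma_n=0$, $K$ is fixed and $A_K$ is nonsingular. The observations take values in $\mathbb R^r$, each $h_k$ is continuously differentiable, and $f(y\mid x;\theta_0)$ is positive and continuous in $y$.*

Part (a) allows any $K_n=o\{n^{1/2}(\log n)^{-3/2-1/\nu}\}$. If $K_n\to\infty$, the posterior attains the supremum of the Godambe information over all finite combinations of pairwise scores. No smoothness or nonsingularity is required. This matters because scores at long lags are nearly collinear. Part (b) gives the conclusion of Li, White and Prangle (2024, Theorem 2.1) for these models without Conditions 4 and 5.

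**Remark 1.** Consider the stochastic volatility model $Y_t=e^{X_t/2}\epsilon_t$, with Gaussian $\epsilon_t$ and a stationary Gaussian autoregression $(X_t)$. Conditions (S1) and (S2) are standard. By Fisher's identity, $h_k$ is a conditional expectation of a quadratic polynomial in $(X_0,X_k,\epsilon_0,\epsilon_k)$ whose coefficients are bounded in $k$. Jensen's inequality then gives (S3) with $\nu=1$. The smoothness in (b) follows by differentiating under the integral. Only the conditions on the prior, identification and nondegeneracy remain to be assumed.

## 3 The number of scores that can be combined

### 3.1 Independent replicates

Let the complete data be $n$ independent and identically distributed replicates, whose law may depend on $n$. Let $h=\sum_ih_n(Y_i)$, $a_n=n^{1/2}$ and $\Delta_n=n^{-1/2}\sum_i\ell_{n,i}$, where $\ell_{n,i}$ is the score of replicate $i$. Assume the following.

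**(R)** The variables $\|\ell_{n,1}\|^2$ are uniformly integrable, $cI_d\le\mathrm{Var}\{h_n(Y_1)\}\le CI_d$, and $G[h]\ge cI_p$.

Let $b_n$ be positive numbers with
$$
nE\big[\|h_n(Y_1)\|^2\,1\{\|h_n(Y_1)\|>b_n\}\big]\le b_n^2 .\tag{3}
$$

**Theorem 3.1.** *Assume (C1)–(C3), (R) and $b_n^2=o(n)$. Then $G_n=G[h]+o(1)$, and the conclusions of Theorem 2.1 hold, in each of the following cases.*

*(a) $\sigma_n=0$, and $\mathcal J\{h_n(Y_1)+\dots+h_n(Y_k)\}\le(C/k)I_d$ for some $k=k_n=o(n/\log n)$.*

*(b) $b_n^2\log(n/b_n^2)=o(\sigma_n^2)$ and $\sigma_n^2=o(n)$.*

**Remark 2.** If the coordinates of $h_n$ are uniformly bounded, we can take $b_n^2=Cd$. The growth condition is then $d=o(n)$. In general a suitable $b_n$ exists if $E[\|h_n(Y_1)\|^21\{\|h_n(Y_1)\|>\eta n^{1/2}\}]\to0$ for every $\eta>0$. The range of $\sigma_n$ in (b) is nonempty whenever $b_n^2=o(n)$, and (b) allows discrete data.

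**Remark 3.** Part (a) covers summaries that are far from normal. Suppose $Y_i\sim N(0,I_q)$ under $\theta_0$, and take the unbatched pairwise correlation scores $h_n(y)=(y_jy_l)_{j<l}$. Their covariance is the identity, and the condition in Remark 2 holds if $q=o(n^{1/2})$.

A sum of $k$ terms is the off-diagonal part of a Wishart matrix $W$. The location scores of $W$ in these coordinates are $-(k-q-1)(W^{-1})_{jl}$. They are uncorrelated by sign symmetry. Their variance is $(k-q-1)/\{(k-q)(k-q-3)\}$, which is at most $2/k$ for $k=2q+6$. Marginalising out the diagonal only reduces $\mathcal J$, so the condition in (a) holds.

However, if $q^3/n\to\infty$, the total variation distance between $h$ and its normal approximation tends to one. This follows by applying Bubeck et al. (2016, Theorem 1(a)) to the signs of the entries of $h$. Thus for $n^{1/3}\ll q\ll n^{1/2}$ the theorem applies although the approximation required by Condition 4 is false.

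### 3.2 Sharpness

**Proposition 3.2.** *(a) For every $c>0$ there is a model with $d\sim cn$ and $b_n^2=O(d)$ that satisfies all assumptions of Theorem 3.1(a) except $b_n^2=o(n)$, and for which (2) fails.*

*(b) For every sequence $\sigma_n\to0$ there is a model with $d=1$ and bounded $b_n$ that satisfies (C1)–(C3) and (R), and for which (2) fails.*

Hence the order $d=o(n)$ is best possible. The smoothness assumption in Theorem 3.1(a) cannot be dropped, and the lower bound on $\sigma_n$ in Theorem 3.1(b) cannot in general be improved by more than a factor of order $(\log n)^{1/2}$. In both examples a nonlinear function of the summary is more informative than every linear one.

## 4 Discussion

Optimal combination does not depend on the summary being approximately normal. It is enough that the summary is smooth on a scale larger than the influence of one input, and the smoothness may come from the data or from the ABC kernel.

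The results have limits. We assume weak dependence and local asymptotic normality, so our conditions are not logically weaker than those of Li, White and Prangle (2024), and long-memory models are not covered. For state-space models with growing $K_n$ we treat noisy ABC only, and we do not claim that the exponent $1/2$ is optimal. As in their Theorem 2.1, the scores are evaluated at $\theta_0$. The effect of a pilot estimator, and the Monte Carlo cost of sampling the posterior as $d$ grows, are not studied here.

# Supplement

## A Proof of Theorem 2.1

### A.1 Notations and set-up

For tensors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert–Schmidt norm and inner product. Suprema over $\psi$ are over measurable complex functions with $|\psi|\le1$. By density in $L^1$, it suffices to consider smooth $\psi$ with bounded derivatives of all orders.

Put $R_n=\Delta_n-\Lambda_n$. The central property is that, for every $u\in\mathbb R^p$,
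$$
\sup_\psi\Big|E\Big[\psi(T)\big\{e^{\mathrm iu^TR_n}-e^{-u^T(I_0-G_n)u/2}\big\}\Big]\Big|\to0 .\tag{N}
$$

*Proof of Theorem 2.1.* Lemma 4 gives (N), and Lemma 5 then gives both conclusions. $\square$

### A.2 Lemmas

**Lemma 1.** *Let $U$ be a sum of $J$ independent vectors, each with $\mathcal J\le Js^{-2}I_d$. Then $F_0(x)=E\psi(x+U)$ satisfies $|\nabla^jF_0(x)|\le(\sqrt j/s)^j$ for $1\le j\le J$.*

*Proof.* Let $\varrho_1,\dots,\varrho_J$ be the location scores. For any $k_1<\dots<k_j$, integrating by parts once in each of these summands gives
$$
\nabla^jF_0(x)=E\{\psi(x+U)\,\varrho_{k_1}\otimes\dots\otimes\varrho_{k_j}\}.
$$
For a tensor $M$, the variables $\langle M,\varrho_{k_1}\otimes\dots\otimes\varrho_{k_j}\rangle$ are orthogonal for different index sets. Each has second moment at most $(J/s^2)^j|M|^2$. Average over the $\binom Jj\ge(J/j)^j$ index sets and apply the Cauchy–Schwarz inequality. $\square$

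**Lemma 2.** *Let $X$ be a centred, vector-valued, $m$-local function of $\xi_1,\dots,\xi_N$, with $\|\delta_iX\|\le b$ and covariance $A$. Let $J\ge2\log_2(N+2)+2$. Let $F$ be smooth, with $\sup_x|\nabla^jF(x)|\le w_j:=\sqrt{j!}\,\tau^{-j}$ for $0\le j\le J$. Put $\rho=b\sqrt m/\tau$, and suppose $72\rho^2\log_2(2+\|A\|/\tau^2)\le1$. Then, for every vector $a$,*
$$
\big|E\{a^TX\,F(X)\}-a^TA\,E\nabla F(X)\big|\le12\rho\,(a^TAa)^{1/2}.
$$

*Proof.* By taking the real part of a unimodular multiple of $F$, we may assume $F$ is real. Write $\delta_i=\delta_iX$ and $H_i=E(\delta_i\mid\xi_1,\dots,\xi_i)$. The $H_i$ are the martingale differences of $X$, so $X=\sum_iH_i$. Each $H_i$ depends only on inputs in $\mathcal N_i$, and $\|A\|\le Nb^2$.

Regard a tensor $\alpha$ of order $j+1$ as a linear map from vectors to tensors of order $j$. Define $\langle\alpha,\alpha'\rangle_A=E\langle\alpha X,\alpha'X\rangle$, with seminorm $|\alpha|_A$. Then
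$$
\sum_iE|\alpha H_i|^2=|\alpha|_A^2,\qquad\sum_iE|\alpha\delta_i|^2\le2m|\alpha|_A^2 .\tag{4}
$$
To see the second relation, let $f=\sum_Bf_B$ be the Hoeffding decomposition of a coordinate of $\alpha X$. The sum $\sum_{B\ni i}f_B=E(\delta_if\mid\xi)$ depends only on inputs in $\mathcal N_i$, and $\mathcal N_i$ has at most $m$ elements. Hence $f_B=0$ when $\#B>m$. It follows that $\sum_iE(\delta_if)^2=2\sum_B\#B\,Ef_B^2\le2mEf^2$.

*Step 1: an expansion at every order.* Let $M_j=E\nabla^jF(X)$. For $0\le j\le J-2$ put
$$
x_j=|M_{j+1}|_A/w_j,\qquad r_j=b\sqrt{j+1}/\tau .
$$
Since $(j+k)!/j!\le(j+1)^kk!$,
$$
b^kw_{j+k}\le w_j\,r_j^k\sqrt{k!}\,.\tag{5}
$$
The vector $X-\delta_i$ does not depend on $\xi_i$, and $H_i$ has mean zero over $\xi_i$. Therefore
$$
E\langle\alpha X,\nabla^jF(X)\rangle=\sum_iE\langle\alpha H_i,\nabla^jF(X)-\nabla^jF(X-\delta_i)\rangle .
$$
By Taylor expansion around $X$, the right side equals
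$$
\sum_{k=1}^{J-j-1}\frac{(-1)^{k+1}}{k!}E\langle Q_k,\nabla^{j+k}F(X)\rangle+\mathrm{Rem},\qquad Q_k=\sum_i\alpha H_i\otimes\delta_i^{\otimes k}.
$$
By (4) and (5),
$$
|\mathrm{Rem}|\le\frac{b^{J-j}w_J}{(J-j)!}\sum_iE|\alpha H_i|\le\sqrt N\,r_j^{J-j}w_j|\alpha|_A .
$$

Split each $Q_k$ into its mean and its fluctuation. Two summands of $Q_k$ are independent when their sets $\mathcal N_i$ are disjoint. So $E|Q_k-EQ_k|^2\le mb^{2k}|\alpha|_A^2$, and
$$
|E\langle Q_k-EQ_k,\nabla^{j+k}F(X)\rangle|\le\sqrt m\,b^kw_{j+k}|\alpha|_A .
$$
For the means, conditioning on $\xi_1,\dots,\xi_i$ in the $i$th summand gives $\langle EQ_1,M_{j+1}\rangle=\langle\alpha,M_{j+1}\rangle_A$. For $k\ge2$, (4) gives
$$
|\langle EQ_k,M_{j+k}\rangle|\le b^{k-1}\sum_iE\{|\alpha H_i|\,|M_{j+k}\delta_i|\}\le\sqrt{2m}\,b^{k-1}w_{j+k-1}\,x_{j+k-1}|\alpha|_A .
$$
Combining these bounds with (5), we obtain
$$
\big|E\langle\alpha X,\nabla^jF(X)\rangle-\langle\alpha,M_{j+1}\rangle_A\big|\le e_j\,w_j|\alpha|_A,\tag{6}
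$$
where
$$
e_j=\sqrt m\sum_{k=1}^{J-j-1}r_j^k+\sqrt m\sum_{l=1}^{J-j-2}r_j^l\,x_{j+l}+\sqrt N\,r_j^{J-j}.
$$
The first term inside the absolute value in (6) has modulus at most $w_j|\alpha|_A$. Taking $\alpha=M_{j+1}$ therefore gives
$$
x_j\le1+e_j .\tag{7}
$$

*Step 2: closing the recursion.* Let $j_0=\lceil\log_2(2+\|A\|/\tau^2)\rceil$ and $x^*=\max_{j\le J-2}2^{-j}x_j$. For $j\ge j_0$ we have the direct bound
$$
x_j\le\|A\|^{1/2}\sqrt{j+1}/\tau\le2^{j_0/2}2^{j/2}\le2^j .
$$
For $j<j_0$, the hypothesis gives $\sqrt m\,r_j\le\rho\sqrt{j_0}\le1/6$. Also $\|A\|/\tau^2\le N$, so $J-j-1\ge J-j_0\ge\log_2N$. The three terms of $e_j$ are thus at most $\frac65\sqrt m\,r_j$, $3\sqrt m\,r_j2^jx^*$ and $r_j$. Hence
$$
e_j\le3\sqrt m\,r_j(1+2^jx^*),\qquad j<j_0 .\tag{8}
$$
By (7), $2^{-j}x_j\le3/2+x^*/2$ for $j<j_0$. Together with the direct bound, this shows $x^*\le3$. Now (8) gives $e_0\le12\rho$, and (6) with $j=0$ is the claim. $\square$

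The next lemma uses the characteristic-function form of Stein's method (Tikhomirov, 1980).

**Lemma 3.** *Let $(S',R)\in\mathbb R^d\times\mathbb R$ be a centred $m$-local function of $\xi$, with $\|\delta_iS'\|\le b$, $|\delta_iR|\le b_R$ and $v=\mathrm{Var}(R)$. Let $U$ be independent of $\xi$ and as in Lemma 1, with $J\ge2\log_2(N+2)+2$. Put $\rho=2\sqrt m(b/s+b_R)$. If $72\rho^2\log_2\{2+4\|\mathrm{Var}(S')\|/s^2+4v\}\le1$, then*
$$
\sup_\psi\big|E\{\psi(S'+U)(e^{\mathrm iR}-e^{-v/2})\}\big|\le12\rho\sqrt v+\|\mathrm{Cov}(S',R)\|/s .
$$

*Proof.* For $z\in[0,1]$, put $X=(S'/s,R)$ and $F(x,y)=F_0(sx)e^{\mathrm izy}$. Lemma 1 and the bound $k^k\le e^kk!$ give
$$
|\nabla^jF|^2\le\sum_{k=0}^j\binom jke^kk!\le4^jj!\,.
$$
Also $\|\mathrm{Var}(X)\|\le\|\mathrm{Var}(S')\|/s^2+v$. So Lemma 2 applies with $\tau=1/2$ and with $a$ the last coordinate vector.

Let $\phi(z)=E\{F_0(S')e^{\mathrm izR}\}$. Since $|\nabla F_0|\le1/s$, Lemma 2 gives
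$$
|\phi'(z)+vz\phi(z)|\le12\rho\sqrt v+\|\mathrm{Cov}(S',R)\|/s .
$$
Integrating the derivative of $e^{v(z^2-1)/2}\phi(z)$ over $[0,1]$ bounds $|\phi(1)-e^{-v/2}\phi(0)|$ by the same quantity. $\square$

**Lemma 4.** *Conditions (C2), (C4) and (C5) imply (N). The last limit in (C5) may be replaced by*
$$
\limsup\;u^T\{G[S+\lambda Z']-G[T]\}u\le0\quad\text{for all }u,\tag{9}
$$
*where $\lambda=(sb\sqrt\omega)^{1/2}$ and $Z'$ is an independent standard normal vector.*

*Proof.* Since $G[S+\lambda Z']\le G[S]$, it suffices to assume (9). By (C5), $\lambda/s\to0$ and $b\sqrt\omega/\lambda\to0$. Note also that $\omega\ge\log2$.

*Step 1: a ridge residual.* Fix $u$ and put $D=u^T\Delta'$. Let $a$ minimise
$$
\Phi(z)=\|D-z^TS'\|_2^2+\lambda^2\|z\|^2,
$$
and put $R=D-a^TS'$. Since $\Phi(a)\le\Phi(0)=O(1)$, we have $v=\mathrm{Var}(R)=O(1)$ and $\|a\|=O(1/\lambda)$. The normal equations give $\mathrm{Cov}(S',R)=\lambda^2a$, whose norm is $o(s)$.

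The increments of $R$ are $O(b'+b/\lambda)$. Also $\|\mathrm{Var}(S')\|\le2\|\mathrm{Var}(S)\|+2b^2$. So the product of $\rho^2$ and the logarithm in Lemma 3 is
$$
O\{\omega(b^2/s^2+b'^2+b^2/\lambda^2)\}=o(1),
$$
and the bound in that lemma tends to zero. Since $U$ is independent of $(S,\xi)$, Lemma 1 shows that replacing $\psi(S'+U)$ by $\psi(S+U)$ costs at most $2b/s$. Hence
$$
\sup_\psi|E\{\psi(T)(e^{\mathrm iR}-e^{-v/2})\}|\to0 .\tag{10}
$$

*Step 2: comparison with $R_n$.* Write $u^T\Lambda_n=\alpha^TT$. Since $\mathrm{Var}(T)\ge\mathrm{Var}(U)\ge s^2I_d$, we have $\|\alpha\|=O(1/s)$. By (C4), the independence of $U$ and $\xi$, and $\lambda\|\alpha\|\to0$,
$$
\|u^T\Delta_n\|_2^2-u^TG[T]u=\|u^T\Delta_n-\alpha^TT\|_2^2=\Phi(\alpha)+\|\alpha^TU\|_2^2+o(1).
$$
Similarly,
$$
\|u^T\Delta_n\|_2^2-u^TG[S+\lambda Z']u=\min_z\{\|u^T\Delta_n-z^TS\|_2^2+\lambda^2\|z\|^2\}=\Phi(a)+o(1).
$$
The last equality holds because both minimisers have norm $O(1/\lambda)$, and on such vectors the square roots of the two objectives differ by $o(1)$.

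Now $\Phi(\alpha)-\Phi(a)\ge\|(\alpha-a)^TS'\|_2^2$. Subtracting the two displays and using (9) gives
$$
\|(\alpha-a)^TS'\|_2^2+\|\alpha^TU\|_2^2\to0 .
$$
Thus $\|u^TR_n-R\|_2\to0$, and so $v=u^T(I_0-G_n)u+o(1)$. Property (N) follows from (10). $\square$

**Lemma 5.** *Assume (C1)–(C3) and (N), and that the eigenvalues of $G_n$ are bounded away from zero. Then the conclusions of Theorem 2.1 hold.*

*Proof.* Passing to subsequences, assume $G_n\to G$, and put $\Omega=I_0-G$. Both $\Lambda_n$ and $R_n$ are tight. Taking $\psi(T)=e^{\mathrm iu^T\Lambda_n}$ in (N) gives
$$
Ee^{\mathrm iu^T\Delta_n}=e^{-u^T\Omega u/2}Ee^{\mathrm iu^T\Lambda_n}+o(1),
$$
so $\Lambda_n\Rightarrow N(0,G)$. Property (N) also says that $E(e^{\mathrm iu^TR_n}\mid T)\to e^{-u^T\Omega u/2}$ in $L^1$. By Fourier inversion and dominated convergence,
$$
E\{f(R_n)\mid T\}\to\int f\,dN(0,\Omega)\quad\text{in }L^1\tag{11}
$$
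for every smooth $f$ with compact support.

*The local likelihood.* Let $L_t$ be the likelihood ratio in (C2), and put $\Gamma_t=\exp(t^T\Lambda_n-t^TGt/2)$. The limit law of $L_t$ has mean one and $EL_t\le1$. So $EL_t\to1$, and $L_t$ is uniformly integrable.

Let $0\le\chi_M\le1$ be a smooth compactly supported function equal to one on the ball of radius $M$. Put $f_M(r)=\chi_M(r)\exp(t^Tr-t^T\Omega t/2)$. By (C2),
$$
L_t\chi_M(R_n)-\Gamma_tf_M(R_n)\to0
$$
in probability. For any fixed $H$, it therefore converges in $L^1$ on the event $E_1=\{\|\Lambda_n\|\le H\}$. Condition on $T$, use (11), and let $n\to\infty$ and then $M\to\infty$. This gives $E\{1_{E_1}|E(L_t\mid T)-\Gamma_t|\}\to0$.

The likelihood ratio $\bar L_t$ of $T$ satisfies $\bar L_t\ge E(L_t\mid T)$ and $E\bar L_t\le1$. So the same limit holds for $\bar L_t$. By dominated convergence, for every $M$,
$$
E\Big\{1_{E_1}\int_{\|t\|\le M}|\bar L_t-\Gamma_t|\,dt\Big\}\to0 .\tag{12}
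$$

*The tails.* Let $E_2=\{a_n\|g_n(T)-\mu(\theta_0)\|\le H\}$ and $\theta=\theta_0+t/a_n$. When $\|t\|$ and $n$ are large relative to $H$, (C3) and Markov's inequality give
$$
E(1_{E_2}\bar L_t)\le P_\theta(E_2)\le C\,C_0(\theta)\min(\|t\|,a_n)^{-\kappa}.
$$
Integrate separately over a small fixed neighbourhood of $\theta_0$ and its complement. For large $M$ this yields
$$
E\Big\{1_{E_2}\int_{\|t\|>M}\bar L_t\,\pi(\theta_0+t/a_n)\,dt\Big\}\le C(M^{p-\kappa}+a_n^{p-\kappa}).\tag{13}
$$
For large $H$, both $E_1$ and $E_2$ have probability close to one, uniformly in $n$. Thus (C1), (12) and (13) give
$$
\int|\bar L_t\,\pi(\theta_0+t/a_n)-\pi(\theta_0)\Gamma_t|\,dt\to0
$$
in probability. Since $\int\Gamma_t\,dt$ is bounded away from zero, normalising proves (2). $\square$

## B Proof of Theorem 2.2

We use two standard facts about mixing (Rio, 2017). First, if the joint law of $(f,g)$ is within $\eta$ of the product of its marginals in total variation, then $|\mathrm{Cov}(f,g)|\le C\eta^{1/2}\|f\|_4\|g\|_4$. Second, stationary geometrically mixing sequences with all moments obey the central limit theorem. The process $(V_t)$ is a Markov chain and inherits (S1).

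### B.1 Limit of the Godambe information

Consider two pairs of times whose distance as sets is $D\ge1$. Order the four times and group consecutive times belonging to the same pair. This gives at most four groups, separated by gaps of at least $D$. By the Markov property, the joint law of the groups is within $C\gamma^D$ of the product of their laws. Hence the joint law of the two pairs is within $C\gamma^D$ of the product of its marginals. By (S3), any two summands of $h$ or $n^{1/2}\Delta_n$ whose pairs are at distance $D$ have covariance $O(\gamma^{D/2})$, uniformly in the lags.

For lags $k,k'\le K$ and time shift $j$, the distance is
$$
D(j)=\min(|j|,|j-k|,|j+k'|,|j+k'-k|).
$$
The number of pairs of summands with shift $j$ differs from $n$ by at most $|j|+K$. Also $\sum_j(|j|+K)\gamma^{D(j)/2}=O(K)$. Therefore $A_K$ and $c_K$ exist, and entrywise bounds give
$$
\|\mathrm{Var}(h)-nA_K\|=O(K^2),\qquad\|n^{1/2}\mathrm{Cov}(h,\Delta_n)-nc_K\|=O(K^{3/2}).
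$$

Let $\lambda$ be any sequence with $K=o(\lambda)$ and $\lambda=o(n^{1/2})$. Then $u^TG[h+\lambda Z]u$ equals
$$
\sup_z\Big\{2z^Tc_Ku-z^TA_Kz-\frac{\lambda^2+O(K^2)}n\|z\|^2+\frac{O(K^{3/2})}n\|z\|\Big\}.
$$
The first two terms sum to at most $u^TG^{(K)}u$. The last two sum to at most $O\{K^3/(n\lambda^2)\}=o(1)$. For a matching lower bound, take a fixed $z$ that is optimal for a fixed number of lags, pad it with zeros, and then let that number increase to $\lim K_n$. We conclude that
$$
G[h+\lambda Z]\to G_*\quad\text{whenever }K=o(\lambda)\text{ and }\lambda=o(n^{1/2}).\tag{14}
$$

### B.2 Proof of part (a)

We use a version of Berbee's coupling (see Rio, 2017). Let $L=\lceil C_1\log n\rceil$ and $B=(C_1\log n)^{1/\nu}$ for a large constant $C_1$. Let $N=\lceil n/L\rceil+2$. The skeleton $(V_{jL})_{0\le j<N}$ is within $CN\gamma^L$ in total variation of an independent sequence with the same marginals.

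Construct $V^*$ by drawing such an independent skeleton and filling each gap from the conditional law of the chain given its two endpoints. Let $\xi_j$ consist of $V^*_{jL}$ and an independent uniform variable used to fill the following gap. The $\xi_j$ are independent, and $V_t^*$ is a function of $(\xi_j,\xi_{j+1})$ for $jL\le t<(j+1)L$. We can couple $V$ with $\xi$ so that $V_{1:n}=V^*_{1:n}$ outside an event of probability at most $CN\gamma^L$.

Take $S=h$, $U=\sigma Z$ and $s=\sigma$. Define $S'$ and $\Delta'$ from $h$ and $\Delta_n$ by replacing $V$ with $V^*$, deleting every term $h_k$ or $\ell$ of norm greater than $B$, and centring. Before centring, they agree with $h$ and $\Delta_n$ outside an event of probability $O(n^{-10})$, if $C_1$ is large enough. The differences have $L^4$ norm $O(nK^{1/2}B)$. So the Cauchy–Schwarz inequality gives $\|S-S'\|_2+\|\Delta_n-\Delta'\|_2\to0$.

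Changing $\xi_j$ changes $V_t^*$ only for $|t-jL|<L$. This affects at most $4L$ terms at each lag, and those terms involve only inputs with index within $K/L+3$ of $j$. Hence (C4) holds, for a large integer $C$, with
$$
m=C\lceil K/L\rceil,\qquad b=CLB\sqrt K,\qquad b'=CLB/\sqrt n .
$$
Since $\|\mathrm{Var}(h)\|=O(nK)$, we have $\omega=O(K\log n)$. Therefore
$$
\omega b^2=O\{K^2(\log n)^{3+2/\nu}\}=o(\sigma^2),\qquad\omega b'^2=o(\sigma^2/n)=o(1).
$$
The vector $\sigma Z$ is a sum of $J$ independent normal vectors with $\mathcal J=J\sigma^{-2}I_d$, for any $J$.

Finally, $b^2m\ge K^2$, so the $\lambda$ of Lemma 4 satisfies $K=o(\lambda)$ and $\lambda=o(n^{1/2})$. Applying (14) to $\lambda$ and to $\sigma$ gives (9) and $G_n\to G_*$. Lemma 4 gives (N), without using (C1) or (C3). Lemma 5 completes the proof. $\square$

### B.3 Proof of part (b)

By Section B.2, (N) holds for $h+n^{1/8}Z$. We transfer it to $h$.

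*Step 1: a block on which the summary has full rank.* Write $h(y_{1:w})$ for the summary of a series of length $w$. Call $t$ interior if $K<t\le w-K$. A partial derivative of $h$ in a coordinate of an interior $y_t$ depends only on $y_{t-K:t+K}$, through a formula independent of $t$ and $w$.

These derivative vectors span $\mathbb R^d$. Otherwise, some $\alpha\ne0$ is orthogonal to all of them, and $\alpha^Th(y_{1:n})$ does not depend on the interior observations. Setting those observations to zero shows, for $n>3K$, that
$$
\alpha^Th=f_1(Y_{1:K})+f_2(Y_{n-K+1:n})+c_n
$$
for fixed functions $f_1,f_2$ and constants $c_n$. This contradicts the central limit theorem, because $\alpha^TA_K\alpha>0$.

Concatenate $d$ windows whose central derivatives form a basis. This gives $w=d(2K+1)$ and a point at which the Jacobian of $h(y_{1:w})$ in the interior observations has rank $d$. By the inverse function theorem, there are a nonempty open set $O$ of values of the $2K$ end observations, a compact set $\mathcal K$ of interior values, and a ball in $\mathbb R^d$ with the following property. For end values in $O$, the image under $h$ of Lebesgue measure on $\mathcal K$ dominates a fixed positive multiple of Lebesgue measure on the ball. Fix a bounded probability density $\zeta$ supported in this ball with finite $\mathcal J$.

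*Step 2: smoothing by the first blocks.* Consider the first $n_1=\lfloor n^{1/2}\rfloor$ consecutive blocks of length $w$. Let $\mathcal G$ be generated by $X_{1:n}$ and all observations except those interior to these blocks. Then $h$ is a $\mathcal G$-measurable vector plus the sum of the $n_1$ block summaries. Given $\mathcal G$, these block summaries are independent.

The conditional density of a block's interior is a product of measurement densities, so it has a positive minimum on $\mathcal K$. Call the block good if its end values lie in $O$ and this minimum exceeds $c_0$. For a small enough constant $c_0>0$, a block is good with positive probability. By the ergodic theorem, a positive fraction of the blocks are good, with probability tending to one.

The conditional law of a good block's summary is a mixture that gives a fixed positive weight to $\zeta$. Hence, with probability tending to one, at least $cn_1$ block summaries are drawn independently from $\zeta$. Their sum has $\mathcal J\le(C/n_1)I_d$. A shift by $x$ then changes the conditional expectation of $\psi$ by at most $C\|x\|n_1^{-1/2}$. Consequently
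$$
\sup_\psi E\big|E\{\psi(h+n^{1/8}Z)-\psi(h)\mid\mathcal G\}\big|\le Cn^{1/8}n_1^{-1/2}+o(1)\to0 .\tag{15}
$$

*Step 3: transfer.* Since $A_K$ is nonsingular, both choices $T=h$ and $T=h+n^{1/8}Z$ give $G_n\to G^{(K)}$ and
$$
R_n=\Delta_n-n^{-1/2}c_K^TA_K^{-1}h+o_p(1).
$$
Delete the terms with $t\le wn_1$ from $\Delta_n$ and $h$. By the covariance bound of Section B.1, this changes the leading expression by $O\{(n_1/n)^{1/2}\}$ in $L^2$. What remains is $\mathcal G$-measurable. Thus (15) transfers (N) from $h+n^{1/8}Z$ to $h$, and Lemma 5 applies. $\square$

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

The inputs are the first $N$ replicates, with $N$ chosen below, and $S=\sum_{i\le N}h_n(Y_i)$. Let $S'$ and $\Delta'$ be the centred versions of
$$
\sum_{i\le N}h_n(Y_i)1\{\|h_n(Y_i)\|\le b_n\},\qquad n^{-1/2}\sum_{i\le N}\ell_{n,i}1\{\|\ell_{n,i}\|\le n^{1/4}\}.
$$
If $N/n\to1$, then (3) and (R) give (C4) with $m=1$, $b=2b_n$ and $b'=2n^{-1/4}$. They also show that $b_n$ is bounded away from zero. Put $J=\lceil2\log_2(n+2)\rceil+2$.

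For (a), choose $\epsilon_n\to0$ so slowly that
$$
Jk=o(\epsilon_nn),\qquad b_n^2\log(1/\epsilon_n)=o(\epsilon_nn).
$$
Put $n_0=k\lfloor\epsilon_nn/(Jk)\rfloor$ and $N=n-Jn_0$. Let $U$ be the sum of the last $Jn_0$ terms of $h$, divided into $J$ groups of size $n_0$. Each group has $\mathcal J\le(C/n_0)I_d$. So we can take $s^2=Jn_0/C$, which is of order $\epsilon_nn$. Then $\omega=O\{\log(1/\epsilon_n)\}$, and the first limit in (C5) holds. The second follows from $G[S]=(N/n)G[h]$.

For (b), take $N=n$, $U=\sigma Z$ and $s=\sigma$. Then $\omega=O\{\log(n/b_n^2)\}$, which gives the first limit in (C5). The second follows from
$$
(1+C\sigma^2/n)^{-1}G[h]\le G[T]\le G[h].
$$
Theorem 2.1 applies in both cases. $\square$

### C.2 Proof of Proposition 3.2

In both examples $\theta\in(0,1)$, $\theta_0=1/2$ and the prior is uniform. We first record a consequence of (2). Suppose $G_n\to G$. Suppose also that, under each sequence $\theta_0+t/\sqrt n$,
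$$
G^{-1}\Lambda_n-t\Rightarrow N(0,1/G),\qquad\hat t(T)-t\Rightarrow N(0,v)
$$
for some statistic $\hat t(T)$. We claim that (2) implies $v\ge1/G$.

Draw $t$ uniformly from $[-M,M]$. By contiguity, (2) holds under the resulting mixture. The conditional law of $t$ given $T$ is the posterior restricted to $[-M,M]$ and renormalised. With $p_0=P\{|N(0,1/G)|\le1\}$, it follows that
$$
P(|\hat t-t|\le1)\le E\min\Big\{1,\frac{p_0}{N(G^{-1}\Lambda_n,1/G)([-M,M])}\Big\}+o(1).
$$
Letting $n\to\infty$ and then $M\to\infty$ gives $P\{|N(0,v)|\le1\}\le p_0$. This proves the claim.

*(a)* Let $d'=\lceil cn\rceil$. A replicate consists of independent variables $W,B,\epsilon_1,\dots,\epsilon_{d'}$. Here $W\sim N(\theta,1)$, and $B\in\{1,2\}$ with $P_\theta(B=2)=\theta$. The $\epsilon_j$ have a fixed symmetric, compactly supported density with unit variance and finite $\mathcal J$. Take
$$
h_n=(W-\theta_0,\,B\epsilon_1,\dots,B\epsilon_{d'}),
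$$
and write $T=(T_0,\dots,T_{d'})$.

Conditions (C1), (C2) and (R) hold, and (C3) holds with $g_n=T_0/n$. We can take $b_n^2=O(d)$. Given $B$, the matrix $\mathcal J(h_n)$ is bounded in operator norm. By convexity of Fisher information, the same is true unconditionally. The last $d'$ coordinates are uncorrelated with the score and with $W$, so $G_n=1$ and $\Lambda_n=T_0/\sqrt n$.

Consider the independent estimators
$$
\tilde\theta_1=\theta_0+T_0/n,\qquad\tilde\theta_2=\frac13\Big(\frac1{nd'}\sum_{j=1}^{d'}T_j^2-1\Big).
$$
Let $\bar B$ be the fraction of replicates with $B=2$. Given the $B$'s, the variables $T_j^2/n$, $j\ge1$, are independent and identically distributed with bounded fourth moments. Their mean is $1+3\bar B$, and under local alternatives their variance tends to $25/2$. Hence, under $\theta=\theta_0+t/\sqrt n$,
$$
\sqrt n(\tilde\theta_2-\theta)\Rightarrow N\Big(0,\frac14+\frac{25}{18c}\Big).
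$$
The inverse-variance weighted mean of $\tilde\theta_1$ and $\tilde\theta_2$ has asymptotic variance less than $1=1/G$. So (2) fails.

*(b)* A replicate consists of two independent Bernoulli$(\theta)$ variables $B$ and $B'$. Take
$$
h_n=(B-\theta_0)+\eta_n(B'-\theta_0),\qquad\eta_n\sqrt n=\max(\sigma_n^{1/2},n^{-1}).
$$
Conditions (C1)–(C3) and (R) hold, with $g_n=T/n$. Also $G_n\to4$, and $\Lambda_n=4n^{-1/2}\sum_i(B_i-\theta_0)+o_p(1)$.

Under local alternatives, $T+n\theta_0=\sum_iB_i+o_p(1)$. Rounding therefore recovers $\sum_iB_i$ with probability tending to one. Dividing the remainder by $\eta_n\sqrt n$ recovers $n^{-1/2}\sum_i(B_i'-\theta_0)$ up to $o_p(1)$. Averaging the two sample proportions gives an estimator based on $T$ with asymptotic variance $1/8<1/4=1/G$. So (2) fails. $\square$
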